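# The Tight Guarantee for Greedy BPE Follows from Isolation and the Pigeonhole Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Byte-Pair Encoding (BPE) learns a vocabulary by greedily merging adjacent symbols. Baliga, Xie and Byju proved that $k$ greedy merges save at least $\frac12(1-(1-\frac2k)^k)$ of the optimum, which makes $\frac12(1-e^{-2})$ the exact worst case. Their proof builds an auxiliary run, the shadow, and develops its structure through four lemmas. We give a one-page proof with no auxiliary run. Each letter receives a charge of $1$, $0$ or $-1$ from greedy's tokenisation. By pigeonhole, two copies of a word that both have positive charge share a token boundary, and a potential function turns this into the guarantee. The proof covers every budget and every tie-breaking rule, and it treats strings and word tables with real weights at once.

## 1 Introduction

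The tokenisers of many language models are trained by Byte-Pair Encoding [6, 9]. In each of $k$ rounds the trainer picks an adjacent pair of symbols and replaces its occurrences by a new symbol. Greedy picks a pair whose merge makes the most replacements. The number of symbols removed from the text is the *saving*, or *utility*.

**The question.** Following Zouhar et al. [11], Kozma and Voderholzer [8] compared greedy's saving $\mathrm{BPE}$ with $\mathrm{OPT}$, the best saving of $k$ merges that may skip occurrences. They placed the worst-case ratio between $\frac13$ and $c_\infty=\frac12(1-e^{-2})$. Baliga, Xie and Byju [1] proved that the upper value is the truth. Their argument, to our knowledge the only one so far, depends on the order in which greedy joins pairs of letters. How much of that structure is needed?

**Main result.** One standard property suffices: the tokens between two token boundaries depend only on the word between them. From it we derive the guarantee of [1] in full. Put $c_k=\frac12\bigl(1-(1-\frac2k)^k\bigr)$.

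> **Main theorem** ([1]; Theorems 4 and 6 below). Let the input be a string or a word table with positive real weights. At every budget $k\ge1$, however ties are broken,
> $$\mathrm{BPE}\ \ge\ c_k\cdot\mathrm{OPT}.$$
> The infimum of $\mathrm{BPE}/\mathrm{OPT}$ is $c_\infty$. No input attains it, and approaching it requires $k\to\infty$.
>
> **Shadow inequality** ([1]; Theorem 3 below). If greedy's first $i$ merges save $G_i$ and its next merge saves $g_{i+1}$, then
> $$\mathrm{OPT}\ \le\ 2G_i+k\,g_{i+1}.$$

**Relation to earlier work.** Both statements are due to [1], and we keep their name for the inequality. We also keep their recurrence, and their plan of finding one pair of greedy's tokens inside many replacements of an optimal merge. The isolation property appears in Berglund and van der Merwe [3, Lemma 2] and in [1, Lemma 5]. The upper bound $c_\infty$ is due to [8]. What is new is the way the common pairs are found and counted (Table 1). Everything we use is proved below.

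| Task | Proof in [1] | Proof here |
|---|---|---|
| Tokens between two boundaries | isolation (Lemma 5) | the same (Lemma 1) |
| Finding a common pair | the shadow run, its description as a matching, rigidity, alignment of windows (Definition 6; Lemmas 8, 9, 10(b)) | pigeonhole on two copies (Lemma 2) |
| Counting the replacements that contain it | absorbed letters, marked and kept windows, the forest of the optimum (Lemmas 7, 10(a); Theorem 11) | one potential (Theorem 3) |
| Real weights | encoding as a string, scaling, continuity (Appendix C) | no separate step |

*Table 1: The two proofs of the shadow inequality.*

**Roadmap.** Section 2 gives the idea, Section 3 the model and Section 4 an example. Section 5 contains the whole proof of the guarantee. Section 6 and Appendix A show that it is tight. Sections 7 and 8 discuss related work and limitations.

## 2 Technical overview

**Pigeonhole, and the factor 2.** Greedy may tokenise two copies of a word differently, because their surroundings differ. Suppose, however, that in each copy more than half of the boundaries between letters survive. Then some boundary survives in both. The *charge* of a copy is its number of surviving boundaries minus its number of erased ones, with the two outer boundaries counted half. Erasing a boundary lowers the total charge by $2$, and this is the $2$ in the shadow inequality.

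**From common boundaries to common pairs.** Take an optimal merge that joins the words $u$ and $v$, and keep only those replacements in which both $u$ and $v$ have positive charge. Any two of them share a boundary in $u$ and a boundary in $v$, so greedy tokenises them alike in between. This gives a pair that all of them contain, so there are at most $g_{i+1}$ of them.

**Counting.** The optimum starts from letters of charge at most $1$ and gathers them into tokens. The charge that its tokens hold in excess of $1$ grows only when two tokens of positive charge are joined, and then by exactly $1$. At the end this excess is at least $\mathrm{OPT}-2G_i$.

## 3 Model and notation

**Tables, cuts and tokens.** A *word table* is a finite list of nonempty words, the *rows*, each with a positive real weight. A string is the case of one row of weight $1$. All counts and sums over the table are weighted: an object contributes with the weight of its row. Let $N$ be the number of positions, counted in this way.

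A row of length $n$ has *cuts* $0,\dots,n$, and position $p$ lies between cuts $p-1$ and $p$. The interval $(a,b]$ consists of positions $a+1,\dots,b$, and its *end cuts* are $a$ and $b$.

A *tokenisation* splits each row into intervals, the *tokens*, each labelled with a symbol. A token of length one is a *single letter*. A cut *survives* if it is an end cut of a token, and is *erased* otherwise. The *utility* is the number of erased cuts, which equals $N$ minus the number of tokens.

**Merges.** Sequences of merges start from single letters. A *partial merge* of $(X,Y)$ selects disjoint occurrences of a token $X$ followed by a token $Y$ in the same row. It replaces each by one token, using the same fresh symbol for all. The two tokens joined by a replacement are its *operands*. The *full merge* selects the occurrences by scanning each row from left to right, taking each one that does not overlap the one taken before. Two facts follow.

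- **(F1)** The full merge selects a largest set of disjoint occurrences in every row. Indeed, occurrences can overlap only if $X=Y$, and in a maximal run of $\ell$ tokens $X$ the scan takes $\lfloor\ell/2\rfloor$.
- **(F2)** The replacements of one partial merge cover disjoint intervals. Their left operands all spell one word, and so do their right operands, because each symbol spells a fixed word.

**Greedy and the optimum.** Let $\mu(t)$ be the largest number of replacements that a full merge can make on the tokenisation $t$. Greedy produces tokenisations $t_0,t_1,\dots$, performing at step $i+1$ any full merge with $g_{i+1}=\mu(t_i)$ replacements. The gain is $0$ if no pair is left. Put $G_i=g_1+\dots+g_i$ and $\mathrm{BPE}=G_k$.

The largest utility of $k$ partial merges is $\mathrm{OPT}$, and that of $k$ full merges is $\mathrm{OPT}^m\le\mathrm{OPT}$. We write $x_+=\max(x,0)$.

## 4 Warm-up: three copies by hand

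Apply the full merges of $(\mathtt z,\mathtt x)$, $([\mathtt{zx}],\mathtt a)$ and $(\mathtt a,\mathtt b)$, in this order, to the three rows below. Give charge $1$ to a single letter, $0$ to an end letter of a longer token, and $-1$ to an interior letter. Suppose that a competing sequence joins `xab` to `yz` in every row.

| Row | Tokens | Charges on `xab` | Charges on `yz` | Both sums positive? |
|---|---|---|---|---|
| `xabyz` | `x [ab] y z` | $1,0,0$ | $1,1$ | yes |
| `xabyzx` | `x [ab] y [zx]` | $1,0,0$ | $1,0$ | yes |
| `zxabyz` | `[zxa] b y z` | $-1,0,1$ | $1,1$ | no |

The first two copies of `xabyz` are tokenised differently. Still, in both of them the last single letter of `xab` and the next token form the pair $(\mathtt x,[\mathtt{ab}])$.

The third copy shows why it is not enough to ask for a single letter in each operand. It has one in each, yet it shares no pair with the second copy. The charge $-1$ excludes it.

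## 5 The charge argument

Fix the output $t$ of an arbitrary sequence of full merges, and let $G$ be its utility. The words *survive*, *erased* and *single letter* refer to $t$ throughout.

### 5.1 Isolation

**Lemma 1** (isolation). *If two intervals spell the same word and their end cuts all survive, then $t$ has the same tokens, with the same symbols, on both.*

*Proof.* An erased cut is never restored, so no merge of the sequence makes a replacement across one of these end cuts. Initially the two intervals carry the same tokens. Suppose that they do so before some merge. In either interval, the scan reaches the first token without having used it, and does not join the last token to its successor. It therefore acts there as it would on the tokens of that interval alone. So the intervals still agree after the merge. ∎

### 5.2 Two copies

Put $\varepsilon(c)=\frac12$ if the cut $c$ survives and $\varepsilon(c)=-\frac12$ if it is erased. The *charge* of position $p$ is
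$$q(p)=\varepsilon(p-1)+\varepsilon(p)\in\{1,0,-1\}.$$
It is positive exactly when $p$ is a single letter. The charge $q(I)$ of an interval is the unweighted sum of the charges of its positions, so it is an integer.

Now take any sequence of partial merges on the same input. Call one of its replacements *positive* if both operands have positive charge. The left operand then contains a single letter of $t$. The *witness* of the replacement is the last such letter together with the next token of $t$.

**Lemma 2** (two copies). *The witnesses of the positive replacements of one partial merge are occurrences of one pair of symbols, and each lies inside the interval covered by its replacement. Hence a partial merge makes at most $\mu(t)$ positive replacements.*

*Proof.* Take two positive replacements of the merge, possibly equal. By (F2) they cover two copies of one word, and we can number the cuts of each copy so that the operands are $(0,j]$ and $(j,m]$. Write $\varepsilon,q$ for the first copy and $\varepsilon',q'$ for the second. Call a cut *common* if it survives in both. Then $\varepsilon+\varepsilon'$ equals $1$ at common cuts and is at most $0$ at all others.

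Let $a$ be the first common cut among $0,\dots,j$, or $a=j$ if there is none. Then
$$q((0,a])+q'((0,a])=\sum_{p=1}^{a}\Bigl((\varepsilon+\varepsilon')(p-1)+(\varepsilon+\varepsilon')(p)\Bigr)\le1,$$
because the cut $a$ occurs at most once in the sum and no earlier cut is common. On the other hand, both left operands have positive charge, so
$$q((0,j])+q'((0,j])\ge2.$$
It follows that $a<j$, so $a$ is common, and that $(a,j]$ contains a single letter in at least one of the copies. The mirror argument on the right operands gives a common cut $b$ with $j<b\le m$.

By Lemma 1 the copies have the same tokens on $(a,b]$. So the last single letter of $(0,j]$ lies in $(a,j]$ in both copies, at the same position. Since $j<b$, the next token also lies in $(a,b]$. Thus the two witnesses carry the same symbols and lie inside their copies.

By (F2) the witnesses are pairwise disjoint, and by (F1) they number at most $\mu(t)$. ∎

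### 5.3 The shadow inequality and the main theorem

**Theorem 3** (shadow inequality). *For every budget $k$, $\ \mathrm{OPT}\le2G+k\,\mu(t)$.*

*Proof.* Run an optimal sequence of $k$ partial merges, keeping the charges given by $t$ fixed, and follow the potential
$$\Phi=\sum_T\bigl(q(T)-1\bigr)_+ .$$
The sum is over the current tokens $T$ of the optimal sequence, each term weighted by its row. Initially $\Phi=0$, since no position has charge above $1$.

A replacement whose operands have charges $x$ and $y$ changes the unweighted sum in its row by
$$(x+y-1)_+-(x-1)_+-(y-1)_+ .$$
This is $1$ if $x,y\ge1$, and at most $0$ if $x\le0$ or $y\le0$. By Lemma 2, each merge therefore raises $\Phi$ by at most $\mu(t)$.

The total charge of the table is $N-2G$, because each erased cut lowers the charges of two positions by $1$ each. At the end this charge is spread over $N-\mathrm{OPT}$ tokens, so
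$$k\,\mu(t)\ \ge\ \Phi\ \ge\ \sum_T\bigl(q(T)-1\bigr)=(N-2G)-(N-\mathrm{OPT})=\mathrm{OPT}-2G.\qquad∎$$

**Theorem 4** (main theorem). *On every string and every word table with positive real weights, every greedy run of $k\ge1$ merges has $\mathrm{BPE}\ge c_k\,\mathrm{OPT}$.*

*Proof.* Put $D_i=\mathrm{OPT}-2G_i$. Theorem 3 with $t=t_i$ gives $g_{i+1}\ge D_i/k$. For $k=1$ and $i=0$ this is the claim, as $c_1=1$. For $k\ge2$ we have
$$D_{i+1}=D_i-2g_{i+1}\le\Bigl(1-\frac2k\Bigr)D_i .$$
The factor is nonnegative, so $\mathrm{OPT}-2G_k=D_k\le(1-\frac2k)^k\,\mathrm{OPT}$. Rearranging gives $G_k\ge c_k\,\mathrm{OPT}$. ∎

## 6 The matching upper bound

Inputs with ratio tending to $c_\infty$ were found by Kozma and Voderholzer [8, Appendix B]. For completeness, Appendix A verifies the family of [1, Appendices A and C], with weights that need no rounding and with distinct separators in place of guard letters.

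**Theorem 5** (matching construction). *Let $k\ge64$ and $d=\lfloor\sqrt k\rfloor$. There are a word table over $2d$ letters, and a string, on which every greedy run has*
$$\frac{\mathrm{BPE}}{\mathrm{OPT}^m}\ \le\ c_d+\frac3d\ =\ c_\infty+O(k^{-1/2}).$$

**Theorem 6** (the exact worst case). *Over all budgets, all strings with $\mathrm{OPT}>0$ and all greedy runs, the infimum of $\mathrm{BPE}/\mathrm{OPT}$ is $c_\infty$. It is not attained, and it is approached only as $k\to\infty$. The same holds for word tables, against $\mathrm{OPT}^m$, and when ties are broken in greedy's favour.*

*Proof.* We have $c_1=1$, and $0\le1-\frac2k<e^{-2/k}$ for $k\ge2$. So Theorem 4 gives
$$\mathrm{BPE}/\mathrm{OPT}^m\ \ge\ \mathrm{BPE}/\mathrm{OPT}\ \ge\ c_k\ >\ c_\infty .$$
In particular, at bounded budgets the ratios stay bounded away from $c_\infty$. On the inputs of Theorem 5 both ratios tend to $c_\infty$, whatever the ties. ∎

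## 7 Related work

**Guarantees for BPE.** Zouhar et al. [11] bound greedy's ratio in terms of an instance-dependent curvature. The recurrence in Theorem 4 has the form familiar from greedy submodular maximisation with curvature [5]. As reported in [1], Yang [10] obtained the constant $c_k$ against optima whose tokens have at most three letters, together with another matching family.

**Related arguments.** The companion paper [2] analyses a different algorithm, GreedTok. It too divides the cost of a boundary between its two neighbours, and it shows that greedy's pattern inside an optimal token is fixed by its first and last surviving boundary. It then builds distributions on windows by induction, whereas we compare two copies directly.

Assigning a factor to the grammar rule whose split point it crosses is standard in grammar compression [4]. Kastreva et al. [7] count the merges that join two tokens each containing a marked position, in a hardness proof. Our potential is a signed form of that elementary count.

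## 8 Limitations and open problems

**What the proof covers.** Lemma 2 and Theorem 3 use the origin of $t$ only through Lemma 1. The shadow inequality therefore holds for every tokenisation with the isolation property, whether or not merges produced it.

**What is not reproved.** The secondary results of [1] lie outside this paper. They include the lower bound of order $k^{-1/2}$ on the finite-budget gap, the small alphabet for the matching strings, the exact certificate at $k=196$, and the bounds for overlapping counts.

**Overlapping counts.** Theorem 3 applies to a trainer that ranks pairs by overlapping occurrences, but such a trainer may gain less than $\mu(t)$ in a step. Its exact worst case is left open in [1], and we do not settle it.

## Appendix A. Proof of the matching construction

**Parameters.** We have $d\ge8$. Put $\theta=1-2/d$, $F=d^d$ and $h_\ell=F\theta^\ell$ for $0\le\ell\le d$. The quantity $d\,\theta^{d-1}=\frac{d^2}{d-2}(1-\frac2d)^d$ is a product of two increasing functions of $d$, and at $d=8$ it equals $2187/2048>1$. Hence $F/d<h_{d-1}$.

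**The inputs.** The letters are $x_i$ and $y_i$, with indices modulo $d$. For $i,j,\ell\in\{0,\dots,d-1\}$ the table has the following rows, all of integer weight.

| Row | One for each | Weight |
|---|---|---|
| $x_i\,y_j\,x_{j+\ell}\,y_i$ | $(i,j,\ell)$ | $h_\ell/d$ |
| $y_j\,x_{j+\ell}$ | $(j,\ell)$ | $1$ |
| $x_i\,y_j$ | $(i,j)$ | $h_d$ |

For the string, write each row as many times as its weight, with a new separator letter between any two consecutive copies. Pairs that contain a separator occur once, and the counts below apply to both inputs. Call $(x_i,y_j)$ a *side pair* and $(y_j,x_{j+\ell})$ a *middle pair of level $\ell$*.

**The comparator.** Among the four-letter rows of level $\ell$, each side pair occurs once as a left half and once as a right half. These occurrences have total weight $2h_\ell/d=h_\ell-h_{\ell+1}$. Summing over the levels and adding $h_d$ shows that each side pair has count $F$. All side occurrences are disjoint, so merging the $d^2$ side pairs gives $\mathrm{OPT}^m\ge d^2F$.

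**Every greedy run.** We claim that greedy first merges the $d^2$ middle pairs, in increasing order of level. Suppose that it has done so up to some step, and let $\ell$ be the lowest unfinished level. The current counts are as follows.

- An unmerged middle pair of level $\ell'\ge\ell$ has count $h_{\ell'}+1$, since different middle pairs lie in different rows.
- A side pair has lost its occurrences at all levels below $\ell$, so its count is at most $h_\ell$.
- Any other pair contains a separator, or consists of a merged middle pair and an outer letter of one four-letter row. Its count is at most $F/d<h_\ell$.

So the maximisers are exactly the unmerged middle pairs of level $\ell$, which proves the claim. Consequently
$$G_{d^2}=d\sum_{\ell=0}^{d-1}(h_\ell+1)=d^2(c_dF+1).$$

**The remaining steps.** There are $k-d^2\le2d$ further steps. The replacements of one merge erase distinct cuts that have the same two letters on their sides, and no pair of letters occurs more than $F+1$ times. So each further step saves at most $F+1$, and
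$$\frac{\mathrm{BPE}}{\mathrm{OPT}^m}\ \le\ c_d+\frac1F+\frac{2(F+1)}{dF}\ \le\ c_d+\frac3d .$$
Finally $(1-2/d)^d=e^{-2}+O(1/d)$, so this bound is $c_\infty+O(k^{-1/2})$. ∎
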